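# Utilization Thresholds of Deficit Round-Robin Networks with Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay analyses of Deficit Round-Robin (DRR) networks with cyclic dependencies can return infinite bounds below full utilization, without telling whether the analysis or the network is at fault. With one FIFO class and paths of at most $h$ hops, a topology-independent delay bound exists below utilization $1/(h-1)$ and not above. We find the corresponding thresholds for $n$ classes, when each token-bucket flow may be assigned to any one class and all ports use quanta $Q_1\le\dots\le Q_n$, none smaller than a packet. They are governed by $\Lambda=\sum_c Q_c/(Q_1+\dots+Q_c)$, which is about $\ln n$ for equal quanta and approaches $n$ for rapidly increasing quanta.

First, let individual flows be small and let $h/\ln(2n)\to\infty$. The threshold up to which every network has an assignment with a topology-independent bound on the rate-weighted average of worst-case delays is $(1+o(1))(1-e^{-2\Lambda/h})$. Second, for $h>n$ and flows of any size, DRR with suitable quanta and assignment gives a topology-independent bound to every flow below utilization $n/(h+n)$, and no work-conserving scheduler with $n$ FIFO queues does so above $n/(h-n)$. Both converses hold with constant-rate links. Third, if ports may serve arbitrarily faster than their strict service curves and $h\ge300\,n\ln(2n)$, the small-flow threshold for stability lies between $\Lambda/h$ and $130\Lambda/h$. Above the latter value, one explicit network is unstable under every assignment.

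## I. Introduction

Deficit Round-Robin (DRR) [1] shares a link among several queues by visiting them in turn and letting each send roughly a fixed amount of data, its *quantum*, per visit. A port of a time-sensitive network has only a few queues. Flows are therefore grouped into classes, and each class is served first in first out (FIFO). Flows make each other burstier at every hop, and when their paths form cyclic dependencies this effect can feed on itself.

Tabatabaee, Bouillard and Le Boudec [2] compute delay bounds for such networks. They combine the DRR service curves of [3] with Total Flow Analysis (TFA) and with the linear programs of [4]. In their case study, a joint analysis of the classes gives finite bounds at much higher utilization than an analysis of each class on its guaranteed share. They also point out that an infinite bound does not show that the network is unstable. This raises two questions. How much utilization can several classes gain in general? And at what point is the limit set by the network, whatever the analysis?

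For one class and at most $h$ hops, Charny and Le Boudec [5] give a delay bound that holds in every topology below utilization $1/(h-1)$. Above this value no such bound exists [5], [6]. Andrews [7] shows that FIFO networks can be unstable at arbitrarily small load. At the other extreme, one queue per flow with rate-proportional weights gives delay bounds at any utilization below one [8]. Time stamps in packet headers also raise the threshold [10]. The closest work on few queues is that of Wang, Xuan, Bettati and Zhao [9], whose priority assignment heuristics raise the usable utilization by spreading flows over several static priorities. We know of no earlier result that determines the gain from $n$ classes or its dependence on the quanta.

The difficulty lies in the converse. The assignment is chosen with full knowledge of the network, so it can separate the flows on which a single-class counterexample relies. The network must be fixed first and must defeat every assignment.

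Our contributions are the following. Throughout, a flow keeps its class along its path.

- We identify an *effective number of classes* $\Lambda$. For small flows, we give a polynomial-time assignment that is stable and has topology-independent average worst-case delay at any utilization below $1-e^{-2\Lambda/h}$ (Theorem 1).

- We prove that this threshold for the average is exact up to a factor $1+o(1)$ as $h/\ln(2n)\to\infty$, uniformly in the quanta (Theorem 3). The converse concerns actual packet delays, so no better analysis can overcome it.

- For flows of any size and $h>n$, we show that the best threshold attainable with $n$ FIFO queues and work-conserving schedulers, for a bound on every flow, lies between $n/(h+n)$ and $n/(h-n)$. DRR attains the lower value (Theorems 2 and 4).

- When ports may serve instantaneously, we give a finite network that is unstable under every assignment. This holds at utilization $O(n/h)$ for all work-conserving schedulers, and at $O(\Lambda/h)$ for DRR when $h\ge300\,n\ln(2n)$ (Theorem 5).

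Section II defines the model and Section III recalls the tools from network calculus. Section IV explains where $\Lambda$ comes from. Sections V and VI state the positive and negative results, which are proved in Section VII. Section VIII gives numerical values and Section IX concludes.

## II. System Model

### A. Deficit Round-Robin Scheduling

Each port has $n$ FIFO queues, one per class. Packets have at most $\ell$ bits. All ports use the same quanta, indexed so that $\ell\le Q_1\le\dots\le Q_n$. We write $Q(S)=\sum_{c\in S}Q_c$ and $Q_{\rm tot}=\sum_cQ_c$.

A *round* visits the queues in a fixed order. A visit to a non-empty queue $c$ adds $Q_c$ to its deficit. Packets are then sent and charged to the deficit as long as the head packet fits. The deficit is reset when the queue empties. A packet stays in its queue until its last bit is sent, and the scheduler pauses while the port is empty. Simultaneous events are processed in sequence.

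Two results concern arbitrary *work-conserving schedulers*. Such a scheduler may use any rule to select a non-empty queue, and the rule may depend on the port and on the assignment. Static priority and DRR with port-dependent quanta are examples.

### B. Network Model

A network has finitely many ports and flows. Flow $f$ follows a path of at most $h$ distinct ports. We write $f\ni v$ if the path contains port $v$. At its source, $f$ has a token-bucket arrival curve with rate $r_f>0$ and burst $b_f$. Finitely many packets are emitted in any bounded interval. The network is initially empty, and a packet enters its next port as soon as it has been sent.

Port $v$ offers the strict service curve $R^v[t-T^v]^+$: it sends at least this many bits in any backlogged interval of length $t$. This is only a lower bound on its speed. A *constant-rate* port has $T^v=0$ and sends at exactly rate $R^v$.

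The *utilization*, *granularity* and *time scale* of a network are, respectively,
$$
\max_v\sum_{f\ni v}\frac{r_f}{R^v},\qquad \max_{v,\,f\ni v}\frac{r_f}{R^v},\qquad \tau=\max_v\Big(T^v+\frac{Q_{\rm tot}+\sum_{f\ni v}b_f}{R^v}\Big).
$$
In statements about arbitrary schedulers, $\ell$ replaces $Q_{\rm tot}$ in $\tau$.

### C. Assignments and Thresholds

An *assignment* gives each flow one class. Given an assignment, $D_f$ is the supremum of the end-to-end delay of $f$ over all trajectories. Let
$$
D_{\max}=\max_fD_f,\qquad \bar D=\frac{\sum_fr_fD_f}{\sum_fr_f}.
$$
The network is *stable* if $D_{\max}<\infty$.

Fix $h$ and the quanta. The threshold $u_{\max}$ is the supremum of the $u\le1$ for which there are $\mu>0$ and $C<\infty$ with the following property: every network with utilization at most $u$ and granularity at most $\mu$ has an assignment with $D_{\max}\le C\tau$. The thresholds $u_{\rm avg}$ and $u_{\rm stab}$ are defined in the same way, with the requirements $\bar D\le C\tau$ and stability. Clearly $u_{\max}\le u_{\rm avg}\le u_{\rm stab}$.

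## III. Network Calculus Background

We count traffic in whole packets and use three standard facts [11, Sections 1.4 and 6.2].

- **(N1)** At a FIFO queue with service curve $R[t-T]^+$, traffic with rate $r\le R$ and burst $b$ has delay at most $T+b/R$.
- **(N2)** If traffic with rate $r$ and burst $b$ is delayed by at most $d$, its output has burst at most $b+rd$.
- **(N3)** If that queue carries traffic with parameters $(r,b)$ and cross traffic with parameters $(r',b')$, where $r+r'<R$, then the former has output burst at most $b+r(T+b'/R)$.

Consider a backlogged interval of a DRR port in which $N$ rounds end. Let $W_c$ be the volume of class-$c$ packets completed in it. The interval meets at most $N+1$ rounds and contains at least $N-1$ whole rounds. Between visits, deficits are below $\ell\le Q_c$. Hence
$$
W_c\le(N+2)Q_c,\qquad W_c\ge(N-2)Q_c\ \text{ if class $c$ is backlogged throughout.}\tag{1}
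$$

Define $a_c=Q_c/(Q_1+\dots+Q_c)$, and note that $a_c\ge1/c$. The next lemma is a coarse form of one of the service curves of [3] used in [2].

**Lemma 1.** *Suppose that, at a port of rate $R$, the total output of the classes $j>c$ has rate $\rho<R$ and burst $\sigma$. Then class $c$ receives the strict service curve $a_c[(R-\rho)t-5\tau R-\sigma]^+$.*

*Proof.* Let class $c$ be backlogged during an interval of length $t$. By (1), $W_j\le Q_j(W_c/Q_c+4)$ for all $j$. If $T$ is the latency of the port, then
$$
R(t-T)-\ell\le\sum_jW_j\le W_c/a_c+4Q_{\rm tot}+\rho t+\sigma .
$$
Finally, $RT+\ell+4Q_{\rm tot}\le5\tau R$. ∎

We handle cyclic dependencies by time stopping [16]. If sources emit only during $[0,t_0]$, all worst-case delays and bursts are finite. Any bound on them that does not depend on $t_0$ holds without this restriction.

## IV. Overview: The Effective Number of Classes

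Suppose each class is analyzed on its guaranteed share $Q_c/Q_{\rm tot}$. The bound of [5] lets it use a fraction $1/(h-1)$ of that share. The total is $1/(h-1)$, whatever $n$ is.

Now analyze the classes in the order $n,n-1,\dots,1$, as in the feasible orderings of Parekh and Gallager [8]. Once the classes above $c$ have bounded bursts, Lemma 1 gives class $c$ a share $a_c$ of the rate that they leave unused. If every class uses a fraction $\theta$ of its share, the total utilization is $U(\theta)$, where
$$
U(\theta)=1-\prod_{c=1}^n(1-\theta a_c),\qquad \Lambda=U'(0)=\sum_{c=1}^na_c .
$$
The function $U$ is increasing and concave on $[0,1]$, and for $\theta<1$,
$$
1-e^{-\theta\Lambda}\le U(\theta)\le1-e^{-\theta\Lambda/(1-\theta)}.\tag{2}
$$
From $1/c\le a_c\le1$ and $a_c\le-\ln(1-a_c)$ for $c\geq 2$, we get
$$
1+\tfrac12+\dots+\tfrac1n\le\Lambda\le\min\{n,\ 1+\ln(Q_{\rm tot}/Q_1)\}.\tag{3}
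$$
Equal quanta attain the left side. Geometric quanta with ratio $q$ give $a_c\ge1-1/q$ for all $c$.

Section V shows that every $\theta<2/(h-1)$ works for the average delay. Section VI shows that, asymptotically, no assignment does better.

## V. Assignments with Topology-Independent Delay

**Theorem 1 (Small Flows).** *Let $h\ge3$, $0<\theta<2/(h-1)$ and $u<U(\theta)$. Put $p_c=\theta a_c\prod_{j>c}(1-\theta a_j)$, $p_{\min}=\min_cp_c$ and*
$$
\Gamma(\eta)=\frac{h(n+5)\,e^{h\theta\Lambda/\eta}}{\eta\,(1-U(\theta))}.
$$
*Consider a network with utilization at most $u$ and granularity at most $(1-u/U(\theta))\,p_{\min}/(2h)$.*

1. *An assignment in which each class $c$ has total rate at most $p_cR^v$ at every port $v$ can be found with polynomially many arithmetic operations.*
2. *Under any such assignment, the network is stable and $\bar D\le\Gamma\big(1-\theta(h-1)/2\big)\,\tau/p_{\min}$.*
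3. *If $\theta<1/(h-1)$, then also $D_{\max}\le\Gamma\big(1-\theta(h-1)\big)\,\tau$.*

**Theorem 2 (Flows of Any Size).** *Let $u<1$ satisfy $u/(1-u)<\min\{\Lambda/h,\ \min_ca_c\}$. There is a constant $C$, depending only on $h$, $u$ and the quanta, such that every network with utilization at most $u$ has an assignment with $D_{\max}\le C\tau$.*

The proofs are in Sections VII-A and VII-B. The first uses the rounding method of Beck and Fiala [12]. The second uses a weighted form of Lovász's argument for partitioning a graph into parts of small degree [13].

## VI. Networks That Defeat Every Assignment

**Theorem 3 (Converse for DRR).** *For every $\varepsilon>0$ there is $h_\varepsilon$ such that the following holds for all $n$ and all quanta. Let $h\ge h_\varepsilon\ln(2n)$ and $(1+\varepsilon)\,U(2/(h-1))<u\le1$. For all $\mu>0$ and $C<\infty$, there is a network of identical constant-rate ports, with utilization at most $u$ and granularity at most $\mu$, in which every assignment has $\bar D>C\tau$.*

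The proof is in Section VII-D. The network is random and locally a tree, as in Erdős's graphs of large girth and chromatic number [14]. Under any assignment, every class that is not very small is spread almost evenly over the ports. Some set of classes is then overloaded, and its delays grow geometrically with the depth of the tree.

**Theorem 4 (Converse for All Schedulers).** *Let $h>n$ and $n/(h-n)<u\le1$. For all $\mu>0$ and $C<\infty$, there is a network of constant-rate ports, with utilization at most $u$ and granularity at most $\mu$, in which $D_{\max}>C\tau$ for every assignment to $n$ classes and all work-conserving schedulers.*

The ports in Theorem 4 have different rates. For $n=1$ the threshold is that of [5], [6]. The proof, in Section VII-E, combines their idea of building bursts recursively with a construction in the style of Zykov [15].

**Theorem 5 (Instability).** *Let $L=\lfloor h/4\rfloor$, $u\le1$ and $\mu>0$. Allow ports to serve at any speed permitted by their strict service curves, including instantaneously. There is a network with utilization $u$ and granularity at most $\mu$ that is unstable under every assignment*

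- *(a) with DRR, if $L\ge64\,n\ln(2n)$ and $u>32\Lambda/L$;*
- *(b) with all work-conserving schedulers, if $u>32n/L$.*

The proof is in Section VII-F. It does not apply to constant-rate ports.

**Corollary 1 (Thresholds).**

1. *As $h/\ln(2n)\to\infty$, uniformly in the quanta,*
$$
u_{\rm avg}=(1+o(1))\big(1-e^{-2\Lambda/h}\big),\qquad \big(\tfrac12-o(1)\big)u_{\rm avg}\le u_{\max}\le u_{\rm avg}.
$$
2. *Let $h>n$ and allow flows of any size. For $u<n/(h+n)$, DRR with suitable quanta and assignment achieves $D_{\max}\le C\tau$ in every network of utilization at most $u$, with $C$ independent of the network. For $n/(h-n)<u\le1$, no work-conserving scheduler with $n$ queues does.*
3. *If $h\ge300\,n\ln(2n)$ and instantaneous service is allowed, then $\Lambda/h\le u_{\rm stab}\le130\Lambda/h$.*

*Proof.* Item 1 follows from Theorems 1 and 3, inequality (2) and the concavity of $U$. Item 2 follows from Theorem 4 and from Theorem 2 with geometric quanta of large ratio. For item 3, Theorem 1 gives $u_{\rm stab}\ge1-e^{-2\Lambda/h}\ge\Lambda/h$. Theorem 5(a) gives $u_{\rm stab}\le128\Lambda/(h-3)\le130\Lambda/h$, since $h\ge208$. ∎

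By item 1 and (3), keeping $u_{\rm avg}$ above a positive constant as $h$ grows requires both $n=\Omega(h)$ and $Q_{\rm tot}/Q_1=e^{\Omega(h)}$. With equal quanta, it requires exponentially many classes.

## VII. Proofs

### A. Proof of Theorem 1

Let $\pi_c=\prod_{j>c}(1-\theta a_j)$. Then $p_c=\theta a_c\pi_c$, $\sum_{j>c}p_j=1-\pi_c$ and $\sum_cp_c=U(\theta)$. Let $r_c^v$ be the total rate of class $c$ at port $v$. We ignore ports that carry no flow.

*1) The assignment.* Start from the fractional assignment $x_{fc}=p_c/U(\theta)$. Each load $\sum_{f\ni v}x_{fc}r_f/R^v$ is at most $up_c/U(\theta)$. Call a load *active* if it contains more than $2h$ fractional variables.

Suppose that $m>0$ variables are fractional. Each occurs in at most $h$ loads, so fewer than $m/2$ loads are active. At most $m/2$ of the equations $\sum_cx_{fc}=1$ contain a fractional variable. Hence some non-zero change of the fractional variables preserves these equations and all active loads. Move in this direction until a variable reaches $0$ or $1$, and repeat.

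Once a load is inactive, it grows by at most $2h$ times the granularity. The final assignment therefore has $r_c^v\le p_cR^v$.

*2) A system of inequalities.* Stop the sources at $t_0$. Let $d_c^v<\infty$ be the worst-case delay of class $c$ at port $v$, taken as zero if the class is absent. Put $w^v=\max_cr_c^v/p_c\le R^v$, and define
$$
(M_cx)^v=\frac1{p_cw^v}\sum_{f\ni v,\ f\text{ in class }c}\ r_f\sum_{v'\text{ before }v\text{ on }f}x^{v'} .
$$
Let $b_c^v$ be the sum of the source bursts of the class-$c$ flows through $v$. By (N2), class $c$ has input burst at most $b_c^v+p_cR^v(M_cd_c)^v$ at $v$. Its output burst is at most this value plus $p_cR^vd_c^v$.

Apply Lemma 1 with $\rho=(1-\pi_c)R^v$. The service rate is $a_c\pi_cR^v\ge r_c^v$, so (N1) applies. Since $1/a_c\le n$ and $\sum_jb_j^v\le\tau R^v$, we get, componentwise,
$$
\pi_cd_c\le(n+5)\tau\mathbf 1+\theta\pi_cM_cd_c+\sum_{j>c}p_j(I+M_j)d_j.\tag{4}
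$$

*3) Solving the system.* In the maximum norm, $\|M_c\|\le h-1$. Consider also the inner product $\langle x,y\rangle=\sum_vw^vx^vy^v/\sum_vw^v$ and its norm. For one path $f$,
$$
\sum_{v'\text{ before }v\text{ on }f}x^{v'}y^{v}\le\frac{h-1}2\sum_{v\in f}\big((x^v)^2+(y^v)^2\big),\qquad
\sum_{v'\text{ before }v\text{ on }f}x^{v'}x^{v}\le\frac{h-1}2\sum_{v\in f}(x^v)^2,
$$
where the left sums run over pairs of ports. The second inequality holds because each port belongs to at most $h-1$ pairs. Multiply by $r_f/p_c$, sum over the flows of class $c$, and use $r_c^v/p_c\le w^v$. This gives $\|M_c\|\le h-1$ in the weighted norm too, and
$$
\langle x,M_cx\rangle\le\tfrac{h-1}2\|x\|^2 .
$$

For item 3, take maximum norms in (4) and put $\eta=1-\theta(h-1)$. For item 2, take the inner product of (4) with $d_c$ and put $\eta=1-\theta(h-1)/2$. In both cases, $z_c=\pi_c\|d_c\|$ satisfies
$$
\eta z_c\le(n+5)\tau+h\theta\sum_{j>c}a_jz_j .
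$$
Downward induction gives $z_c\le\eta^{-1}(n+5)\tau\prod_{j>c}(1+h\theta a_j/\eta)$. Since $\pi_c\ge1-U(\theta)$, we obtain $\|d_c\|\le\Gamma(\eta)\tau/h$. This bound does not depend on $t_0$, so we let $t_0\to\infty$.

Item 3 follows by summing along a path. Item 2 follows from
$$
\sum_fr_fD_f\le\sum_cp_c\sum_vw^vd_c^v\le\frac{\Gamma(\eta)\tau}h\sum_vw^v\le\frac{\Gamma(\eta)\tau}{p_{\min}}\sum_fr_f .\qquad∎
$$

### B. Proof of Theorem 2

For distinct flows $f,g$, let $I(f,g)=r_fr_g\sum_{v\in f\cap g}1/R^v$. Choose an assignment that minimizes
$$
\sum_c\frac1{a_c}\sum_{\{f,g\}\text{ in class }c}I(f,g).
$$
Let $I_j(f)$ be the sum of $I(f,g)/r_f$ over the flows $g\ne f$ of class $j$. Then $\sum_jI_j(f)\le hu$. If $f$ has class $c$, minimality gives $I_c(f)/a_c\le I_j(f)/a_j$ for all $j$. Multiplying by $a_j$ and summing over $j$ yields
$$
I_c(f)/a_c\le hu/\Lambda.\tag{5}
$$

Stop the sources at $t_0$. Let $J_c<\infty$ be the least non-negative number such that, in all trajectories, every flow $f$ of class $c$ has burst at most $b_f+r_fJ_c$ at the input and output of each of its ports. By Lemma 1, class $c$ receives at port $v$ a service curve with rate $a_c(1-u)R^v>uR^v$ and latency
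$$
T_c=\frac{6\tau+\sum_{j>c}J_j}{1-u}.
$$
By (N3), the burst of $f$ grows at $v$ by at most
$$
r_f\Big(T_c+\sum_{g}\frac{b_g+r_gJ_c}{a_c(1-u)R^v}\Big),
$$
where $g$ runs over the other class-$c$ flows through $v$. Summing along the path and using (5) gives
$$
J_c\le h\Big(T_c+\frac{n\tau}{1-u}\Big)+\frac{hu}{\Lambda(1-u)}\,J_c .
$$
The last coefficient is below one. By downward induction, each $J_c/\tau$ is bounded in terms of $h$, $u$ and the quanta. By (N1), the delay of class $c$ at any port is at most $T_c+n(\tau+J_c)/(1-u)$. ∎

### C. Lemmas for the Converses

The first lemma finds an overloaded set of classes.

**Lemma 2.** *Let $p\in\mathbb R_+^n$ be non-zero. Order the classes by decreasing $p_c/Q_c$. Let $S_k$ consist of the first $k$ classes, and let $\lambda_k=\min_{c\in S_k}p_c/Q_c$.*

- *(a) If $0<\theta\le1$ and $\sum_cp_c>U(\theta)$, then $\lambda_kQ(S_k)/\theta+\sum_{c\notin S_k}p_c>1$ for some $k$.*
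- *(b) $\lambda_kQ(S_k)\ge\sum_cp_c/\Lambda$ for some $k$.*

*In both cases $\lambda_k>0$.*

*Proof.* Let $a'_k$ be the quantum of the $k$-th class divided by $Q(S_k)$. We first show that, for any order of the classes,
$$
\prod_k(1-\theta a'_k)\ge1-U(\theta).\tag{6}
$$
Take two consecutive classes with quanta $x$ and then $y$, preceded by total quantum $s$. Put $Z=s+x+y$. The product of their two factors is
$$
(1-\theta)^2+\theta^2\frac sZ+\theta(1-\theta)\Big(\frac s{s+x}+\frac{s+x}Z\Big).
$$
Exchanging the two classes decreases the last bracket by $(x-y)xy/((s+x)(s+y)Z)$. So sorting by increasing quanta minimizes the product, which proves (6). Letting $\theta\to0$ gives $\sum_ka'_k\le\Lambda$.

The $k$-th class has $p_c=a'_k\lambda_kQ(S_k)$. Summing over $k$ proves (b).

For (a), put $x_k=1-\sum_{c\notin S_k}p_c$, so that $x_n=1$ and $x_0=1-\sum_cp_c$. If the conclusion fails for every $k$, then $x_{k-1}\ge(1-\theta a'_k)x_k$ for every $k$. By (6), $\sum_cp_c\le U(\theta)$, a contradiction.

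If $\lambda_k=0$, the left sides in (a) and (b) are both zero. ∎

In the rest of this subsection and in the next two, ports are constant-rate and packets have size $\ell$. Each flow has burst $b_f=\ell+r_fz_0$, for a common $z_0$. Ties are broken by a fixed rule.

A *scenario* is a finite set of emissions, compliant with the token buckets, into an empty network. Its *territory* is the union of the paths of the flows that emit. Scenarios can be shifted in time, so we allow negative times.

A scenario *stalls class $c$ at port $v$ for time $d$* if both of the following hold:

- all its class-$c$ packets that cross $v$ arrive there before time $0$;
- the last of them does not leave $v$ before time $d$, whatever class-$c$ packets are added at $v$ from time $0$ on.

For $d=0$ we allow the empty scenario.

**Lemma 3 (From Stalls to a Bunch).** *Let $f$ be a flow of class $c$, and let $v_1,\dots,v_k$ be distinct ports before $v$ on its path. Suppose that, for each $i$, a scenario in which $f$ is silent stalls class $c$ at $v_i$ for time $d_i$. Suppose that these territories are pairwise disjoint and that the $i$-th meets the path of $f$ only in $v_i$. Let $\delta$ bound the time that a packet at the head of its queue needs to leave a port before $v$.*

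*Then, for $0\le z\le z_0+\sum_id_i$, shifts of these scenarios and emissions of $f$ form a scenario in which $f$ sends at least $r_fz$ bits, all of which reach $v$ within a window shorter than $(r_fz/\ell+h)\delta$.*

We say that $f$ delivers to $v$ a *bunch worth $z$*.

*Proof.* Let $f$ emit $m=\lfloor r_fz/\ell\rfloor+1$ packets, the $i$-th at time $[(i-1)\ell/r_f-z_0]^+$. Proceeding along the path, shift each scenario so that its time $0$ is the arrival of the first packet of $f$ at the corresponding port. By disjointness, this arrival time does not depend on the scenarios yet to be shifted. The first packet reaches $v$ at a time $t^*\ge\sum_id_i$, and all emissions of $f$ occur by $t^*$.

Let $e_{j,i}$ be the time at which packet $i$ leaves the $j$-th port of the path, and let $e_{0,i}$ be its emission time. At ports before $v$, no other class-$c$ packet lies between two packets of $f$. Hence, for $i\ge2$,
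$$
e_{j,i}\le\max(e_{j-1,i},\,e_{j,i-1})+\delta .
$$
Since $e_{j,1}\le t^*$ and $e_{0,i}\le t^*$, induction gives $e_{j,i}\le t^*+(i-1+j)\delta$. Here $i\le m$ and $j\le h-1$. ∎

At a DRR port of rate $1$ we can take $\delta=2Q_{\rm tot}$. Indeed, a visit to a non-empty queue $c$ sends at least one packet and at most $2Q_c$ bits.

**Lemma 4 (From Backlogs to a Stall).** *Consider a DRR port of rate $1$, disjoint sets of classes $S\ne\emptyset$ and $B$, and $\kappa,y>0$. Suppose that:*

- *each $c\in S$ has backlog at least $Q_cy$ at time $0$;*
- *each $c\in B$ receives at least $\rho_ct-E_c$ bits in $(0,t)$ for all $t\le y/\kappa$, where $E_c\ge0$ and $\rho_c\le\kappa Q_c$;*
- *$\kappa Q(S)+\sum_{c\in B}\rho_c\ge1$.*

*Put $E=\sum_{c\in B}E_c$. Then no class of $S$ finishes its initial backlog before time $\big(y-2-(E+3Q_{\rm tot})/Q_1\big)/\kappa$.*

*Proof.* Let $t$ be the first time at which a class of $S$ finishes its initial backlog. We may assume $t\le y/\kappa$. Let $N(s)$ count the rounds that end in $(0,s]$, and let $s^*$ maximize $N(s)-\kappa s$ over $[0,t]$. Let $W_c$ refer to the interval $(0,s^*]$.

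For $c\in B$, let $s$ be the last moment in $[0,s^*]$ at which queue $c$ is empty, or $0$ if there is none. By the choice of $s^*$, we have $N(s^*)-N(s)\ge\kappa(s^*-s)$. So (1) gives
$$
W_c\ge\rho_cs-E_c+Q_c\big(\kappa(s^*-s)-2\big)\ge\rho_cs^*-E_c-2Q_c .
$$
For $c\in S$, (1) gives $W_c\ge Q_c(N(s^*)-2)$. Also $\sum_cW_c\le s^*+\ell$. Together these yield
$$
Q(S)\big(N(s^*)-\kappa s^*\big)\le E+3Q_{\rm tot}.
$$
Thus $N(t)-\kappa t\le(E+3Q_{\rm tot})/Q_1$. Finally, $N(t)\ge y-2$ by (1). ∎

### D. Proof of Theorem 3

Let $0<\varepsilon\le1/100$. We prove the theorem with $40\varepsilon$ in place of $\varepsilon$. Put
$$
\xi=8e^{-2\varepsilon^6h},\qquad\theta=\frac{1+3\varepsilon}{(1/2-9\varepsilon)h}.
$$
Choose $h_\varepsilon$ so that $h\ge h_\varepsilon\ln(2n)$ implies $h\ge1/\varepsilon$ and $\xi\le\varepsilon^4/(2n)$. We have $\theta\le(1+30\varepsilon)\cdot2/(h-1)\le1$. By concavity of $U$, the hypothesis on $u$ gives
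$$
(1-5\varepsilon)u>U(\theta).\tag{7}
$$

We use two weights on the positions $j=1,\dots,h$ of a path:
$$
\omega^0_j=1,\qquad\omega^1_j=[j-1-6\varepsilon h]^+/h .
$$
Their means over $j$ are $\bar\omega^0=1$ and $\bar\omega^1\ge1/2-7\varepsilon$. Let $j(f,v)$ be the position of $v$ on $f$.

*1) The network.*

**Lemma 5.** *For every sufficiently large integer $\Delta$, depending only on $h$ and $\varepsilon$, and every $g$, there are $N$ ports and a set $F$ of paths of $h$ distinct ports with the following properties, where $M=N\Delta/h$.*

- *(i) $(1-\varepsilon)M\le|F|\le M$. Each port lies on at most $(1+\varepsilon)\Delta$ paths. The port–path incidence graph has no cycle shorter than $g$.*
- *(ii) For every set $B$ of at most $5\varepsilon N$ ports, at most $\xi M$ paths have more than $6\varepsilon h$ ports in $B$.*
- *(iii) Let $A\subseteq F$ have $|A|=\alpha M$ with $\alpha\ge\xi/\varepsilon^3$, and let $\omega\in\{\omega^0,\omega^1\}$. Then all but at most $2\varepsilon^2N$ ports $v$ satisfy*
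$$
\sum_{f\in A,\ f\ni v}\omega_{j(f,v)}\ge(\bar\omega-\varepsilon)\alpha\Delta.\tag{8}
$$

*Proof.* Let $N$ be a large multiple of $h$. Draw $M$ independent uniform tuples $(v_1,\dots,v_h)$ of ports. Call a tuple *typical* for a set $B$ of $\beta N$ ports if, for both weights,
$$
\Big|\sum_j\omega_j\mathbf 1_{\{v_j\in B\}}-\beta\bar\omega h\Big|\le\varepsilon^3h .
$$
By Hoeffding's inequality, a tuple is atypical with probability at most $\xi/2$. By the same inequality, more than $\xi M$ tuples are atypical with probability at most $e^{-M\xi^2/2}$. If $\Delta\ge2h/\xi^2$, this is at most $e^{-N}$. So, with probability tending to one, each of the $2^N$ sets $B$ has at most $\xi M$ atypical tuples.

Delete the tuples that repeat a port or lie on a cycle shorter than $g$. Their expected number is bounded as $N\to\infty$. Also delete those that contain a port lying on more than $(1+\varepsilon)\Delta$ tuples. By Chebyshev's inequality, their expected fraction is at most $h\Delta/(\varepsilon\Delta-1)^2$, which is below $\varepsilon/4$ for large $\Delta$. By Markov's inequality, some outcome satisfies both (i) and the bound on atypical tuples. This bound implies (ii).

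For (iii), let $B$ be the set of the $\beta N$ ports that violate (8). Sum the left side of (8) over $B$. The result is at most $\beta(\bar\omega-\varepsilon)h|A|$. By typicality, it is at least
$$
(\beta\bar\omega-\varepsilon^3)h|A|-\xi Mh\ge(\beta\bar\omega-2\varepsilon^3)h|A| .
$$
Hence $\beta\le2\varepsilon^2$. ∎

Give every port rate $1$. Put on every path one flow of rate $r=u/((1+\varepsilon)\Delta)$, and set $z_0=hd_0$. We will choose first $\Delta$, then $d_0$, and then an integer $K$. Take $g$ so large that all balls of radius $2K+5$ in the incidence graph are trees. The utilization is at most $u$ and the granularity is $r$. The time scale $\tau$ is bounded independently of $K$.

*2) The overloaded classes.* Fix an assignment, and let class $c$ have $\alpha_cM$ flows. Put $p_c=\alpha_c\Delta r$ if $\alpha_c\ge\varepsilon/n$, and $p_c=0$ otherwise. Then $\sum_cp_c\ge(1-3\varepsilon)u$.

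By (7), Lemma 2(a) applies to $(1-\varepsilon)^2p$. It gives a set $S$ such that, with $\lambda=\min_{c\in S}p_c/Q_c>0$ and $\kappa=\lambda/\theta$,
$$
(1-\varepsilon)^2\Big(\kappa Q(S)+\sum_{c\notin S}p_c\Big)>1,\qquad p_c\le\kappa Q_c\ \text{ for }c\notin S.\tag{9}
$$
Note that $\kappa\ge\lambda\ge\varepsilon u/(2nQ_n)$, whatever the assignment.

*3) The induction.* Let $d_k=(1+\varepsilon)^kd_0$. For $c\in S$ and $k\ge1$, let $V_c^k$ be the set of ports $v$ with the following property. For every class-$c$ flow $f\ni v$, some scenario stalls class $c$ at $v$ for time $d_k$, using only flows within distance $2k-1$ of $v$ in the incidence graph with $f$ removed.

Let $A_c^k$ be the set of class-$c$ flows with at most $6\varepsilon h$ ports outside $V_c^k$. Let $A_c^0$ be the whole class. We prove that, for $k\le K$,
$$
|A_c^k|\ge(1-\varepsilon)\alpha_cM\quad\text{for all }c\in S.\tag{10}
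$$
This is clear for $k=0$. Assume it for some $k<K$.

A flow $f\in A_c^k$ can deliver to its $j$-th port a bunch worth $h\omega^1_jd_k$. For $k=0$, this is Lemma 3 without stalls. For $k\ge1$, at least $h\omega^1_j$ of the preceding ports lie in $V_c^k$. Their scenarios occupy different branches of a tree around $f$, so Lemma 3 applies again. The window is shorter than
$$
\sigma=2Q_{\rm tot}(rhd_k/\ell+h).
$$

Call a class $c\in S$ *deficient* at $v$ if (8) fails for $A_c^k$ and $\omega^1$. Call a class $c\notin S$ with $p_c>0$ deficient at $v$ if (8) fails for the whole class and $\omega^0$. All these sets have $\alpha\ge\varepsilon/(2n)\ge\xi/\varepsilon^3$. So each class is deficient at no more than $2\varepsilon^2N$ ports. At a port where it is not deficient:

- a class $c\in S$ can deliver bunches with total guaranteed volume at least $(1/2-9\varepsilon)p_chd_k\ge(1+3\varepsilon)\kappa Q_cd_k$;
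- a class $c\notin S$ has total rate at least $(1-\varepsilon)p_c$.

By Markov's inequality, all but at most $4\varepsilon N$ ports satisfy two conditions. The deficient classes in $S$ have total quantum at most $\varepsilon Q(S)$. The deficient classes outside $S$ have total $p$-value at most $\varepsilon\sum_{c\notin S}p_c$.

Fix $c\in S$. Let $v$ be such a port at which $c$ is not deficient. This excludes at most $5\varepsilon N$ ports in all. We show that $v\in V_c^{k+1}$.

Let $f\ni v$ have class $c$, and let $S'$ be the set of classes of $S$ that are not deficient at $v$. Build a scenario as follows.

- For each $c'\in S'$, all flows of $A_{c'}^k$ through $v$, except $f$, deliver their bunches to $v$ during $(-\sigma,0)$.
- For each non-deficient $c'\notin S$ with $p_{c'}>0$, all class-$c'$ flows through $v$ emit periodically at rate $r$ over a sufficiently long interval around time $0$.

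These components occupy different branches of a tree around $v$, so they interact only at $v$. In particular, the periodic flows reach $v$ periodically.

Omitting $f$ removes at most $rhd_k$ bits from the guaranteed volume. The port sends at most $\sigma$ bits of the bunches before time $0$. By (9), Lemma 4 therefore applies to $S'$, with $\rho_{c'}=(1-\varepsilon)p_{c'}$, $E\le2\Delta\ell$ and
$$
y=(1+3\varepsilon)\kappa d_k-(rhd_k+\sigma)/Q_1 .
$$
The scenario stalls class $c$ at $v$ for time at least
$$
(1+3\varepsilon)d_k-C_1rd_k-C_2 .
$$
By the lower bound on $\kappa$, the constant $C_1$ depends only on $\varepsilon,h,u,\ell$ and the quanta, and $C_2$ depends only on these and $\Delta$. Choose $\Delta$ large enough for Lemma 5 and for $r\le\min\{\mu,\varepsilon/C_1\}$. Then choose $d_0\ge C_2/\varepsilon$. The stall lasts at least $d_{k+1}$, so $v\in V_c^{k+1}$.

By Lemma 5(ii), $|A_c^{k+1}|\ge(\alpha_c-\xi)M\ge(1-\varepsilon)\alpha_cM$. This proves (10).

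*4) Conclusion.* Take $c\in S$. Every flow $f\in A_c^K$ has a port in $V_c^K$. A packet of $f$ that arrives there at time $0$ of the stall waits at least $d_K$. By (10), these flows form a fraction at least $\varepsilon/(2n)$ of all flows. Thus $\bar D\ge\varepsilon(1+\varepsilon)^Kd_0/(2n)$, which exceeds $C\tau$ for large $K$. ∎

### E. Proof of Theorem 4

Choose $u'$ with $n/(h-n)<u'<u$. Choose an integer $\Delta\ge1/\mu$, a rate $R_*\ge\Delta\ell/u'$ and $\zeta\in(0,1]$ such that
$$
u'(h-n)(1-n/\Delta)-nh\ell/R_*\ge n+\zeta.\tag{11}
$$

*1) The network.* We define networks $\mathcal N_0,\dots,\mathcal N_K$. Each port has a level, and $\Delta$ *own* flows that end at it. The network $\mathcal N_0$ is one port of level $0$ with its own flows.

If $\mathcal N_k$ has $\phi$ flows, $\mathcal N_{k+1}$ starts from $\Delta(h-1)n^\phi$ disjoint copies of $\mathcal N_k$. For every sequence of $\Delta(h-1)$ ports lying in pairwise different copies, add one port of level $k+1$. Its $i$-th own flow crosses the $i$-th group of $h-1$ ports of the sequence and then the new port.

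Ports of level $k$ have rate $R_k$, and their own flows have rate $u'R_k/\Delta$. Put $R_K=R_*$. Then choose $R_{K-1},\dots,R_0$ in turn, each larger than the previous one, so that in $\mathcal N_K$ the flows other than own flows add at most $u-u'$ to the utilization of any port.

Take $z_0=h$. Every flow has $r_f\ge\ell$, so $b_f\le(h+1)r_f$ and $\tau\le h+2$. The granularity is at most $\mu$.

In each scenario below, only one class emits. Every work-conserving scheduler then acts as a single FIFO queue.

*2) A potential.* Call $d\in\mathbb R_+^n$ a *stall vector* of a port of $\mathcal N_k$ if, for each $c$, a scenario of class-$c$ flows of $\mathcal N_k$ stalls class $c$ there for time $d_c$. For a finite set $X\subset\mathbb R_+^n$, let $\Psi(X)$ be the maximum of $\prod_cm_c$ over the points $m$ of its convex hull.

We claim that, for every assignment of $\mathcal N_k$, there is a finite set $X$, consisting of $\mathbf 1=(1,\dots,1)$ and of stall vectors, with
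$$
\ln\Psi(X)\ge k\zeta^2/(4nh^2).
$$
For large $K$, the claim forces some stall vector to have a coordinate above $C(h+2)$. This proves the theorem.

For $k=0$, take $X=\{\mathbf 1\}$. Now fix an assignment of $\mathcal N_{k+1}$. At least $\Delta(h-1)$ copies of $\mathcal N_k$ receive the same assignment. Let $X$ be the set for that assignment, and let $m$ attain $\Psi(X)$. All $m_c$ are positive, and optimality in the direction of $\mathbf 1$ gives $\sum_c1/m_c\le n$.

*3) The new port.* The point $m$ is not interior to the convex hull in $\mathbb R^n$. By Carathéodory's theorem applied to a supporting hyperplane, it is a convex combination of at most $n$ elements of $X$, with weights $\nu_i$. List the $i$-th element $\lceil(h-n)\nu_i\rceil$ times. The list has at most $h-1$ entries, and their sum is at least $(h-n)m$.

Replace each stall vector in the list by its port and each $\mathbf 1$ by an arbitrary port. Pad the list to $h-1$ ports. By construction, there is a port $v$ of level $k+1$ each of whose own flows crosses copies of these ports, with all $\Delta(h-1)$ crossed ports lying in different, identically assigned copies of $\mathcal N_k$.

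By Lemma 3 with $\delta=\ell/R_{k+1}$, an own flow of class $c$ delivers to $v$ a bunch worth $(h-n)m_c$. The term $z_0$ covers the entries $\mathbf 1$. The window is shorter than $u'(h-n)m_c/\Delta+h\ell/R_*$.

Let $\Delta_c$ own flows of $v$ have class $c$. Their bunches use disjoint copies, so they can share one window ending at time $0$. Hence $v$ has the stall vector
$$
d_c=\Big[\frac{\Delta_c-1}\Delta\,u'(h-n)m_c-\frac{h\ell}{R_*}\Big]^+ .
$$
The ratios $q_c=d_c/m_c$ lie in $[0,h]$. By (11) and $\sum_c1/m_c\le n$, their sum is at least $n+\zeta$.

Put $t=\zeta/(2nh^2)$ and consider the point $(1-t)m+td$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$
\ln\frac{\Psi(X\cup\{d\})}{\Psi(X)}\ge\sum_c\ln\big(1+t(q_c-1)\big)\ge t\zeta-nt^2h^2=\frac{\zeta^2}{4nh^2}.
$$
This proves the claim. ∎

### F. Proof of Theorem 5

*1) The network.* There are $L$ rings of four ports $(j,i)$, with $1\le j\le L$ and $i\in\mathbb Z_4$. All ports have guaranteed rate $1$ and zero latency. Each $x\in\mathbb Z_4^L$ defines a path with two passes:

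- the first pass visits $(j,x_j),(j,x_j+1)$ for $j=1,\dots,L$;
- the second pass visits $(j,x_j+2),(j,x_j+3)$ for $j=1,\dots,L$.

Every path visits every port exactly once. Put the same number of flows on each path, and let $F$ be the set of all flows. Each flow has rate $r=u/|F|$, and we take enough flows that $r\le\mu$. Packets have size $\ell$. Bursts are $\ell+rP_0$, with $P_0$ chosen below.

*2) Active classes and good rings.* Fix an assignment, and let $\alpha_c$ be the fraction of flows in class $c$.

In case (a), apply Lemma 2(b) to $\alpha$ with its entries below $1/(2n)$ replaced by zero. This gives $S$ and $\lambda$ such that
$$
\lambda Q(S)\ge\frac1{2\Lambda},\qquad\alpha_c\ge\max\Big\{\lambda Q_c,\frac1{2n}\Big\}\ \text{ for }c\in S .
$$
In case (b), let $S$ consist of one class with $\alpha_c\ge1/n$. Classes outside $S$ stay silent.

Let $X$ be the vector $x$ of a uniformly chosen flow of class $c\in S$. No value of $X$ has probability above $4^{-L}/\alpha_c$. By subadditivity of the entropy $H$,
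$$
\sum_j\big(\ln4-H(X_j)\big)\le\ln(1/\alpha_c).
$$
If $X_j$ takes some value with probability below $1/8$, the $j$-th term is at least $1/32$ by Pinsker's inequality. So this happens for at most $32\ln(1/\alpha_c)$ rings.

Call a ring *good* if this happens for no class of $S$. The number of other rings is at most $32n\ln(2n)\le L/2$ in case (a), and at most $32\ln n\le16n\le L/2$ in case (b). Hence there are $G\ge L/2\ge2$ good rings.

*3) A good ring holds its traffic.* Suppose that a good ring, previously empty, receives a batch of packets at one instant. Each packet enters at the first of the two ports that it must visit on its current pass. Suppose that the batch contains at least $rP-\ell>0$ bits on the second pass from every flow of $S$. Every port of the ring then has an initial backlog of at least $\alpha_c(uP-|F|\ell)/8$ in each class $c\in S$.

Let the four ports serve at rate $1$. A packet that leaves its first port joins its second port behind the entire initial backlog of its class. Later arrivals also queue behind it. So no packet leaves the ring until some port has finished the initial backlog of some class.

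In case (b), this takes time at least
$$
\Theta(P)=\frac{uP-|F|\ell}{8n}.
$$
In case (a), each initial backlog is at least $Q_cy$, where $y=\lambda(uP-|F|\ell)/8$. By (1), at least $y-2$ rounds end at a port before it finishes one of them. All classes of $S$ are backlogged meanwhile, so the port sends at least $(y-4)Q(S)$ bits. This takes time at least
$$
\Theta(P)=\frac{uP-|F|\ell}{16\Lambda}-4Q_{\rm tot}.
$$

In both cases, the affine function $(L/2)\Theta$ has slope above one. Define $P_k=G\,\Theta(P_{k-1})$. We can choose $P_0$, independently of the assignment, so that $P_k$ increases to infinity.

*4) The trajectory.* Each flow of $S$ emits $\lceil rP_0/\ell\rceil$ packets at time $0$, which we call the packets of lap $0$. It then emits one packet every $\ell/r$ time units.

Lap $k\ge1$ lasts $P_k$. It consists of $G$ phases of length $\Theta(P_{k-1})$, one for each good ring, in increasing order. During its phase, a ring serves at rate $1$. At all other times, it serves instantaneously. This respects the strict service curves. Each flow of $S$ emits at least $rP_k-\ell$ bits in lap $k$.

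We claim that, throughout each phase of lap $k$, the current ring contains all packets of lap $k-1$, on their second pass. It also contains all packets emitted so far in lap $k$, on their first pass.

To start, let the packets of lap $0$ travel instantaneously until they reach the first good ring on their second pass. Within a phase, new packets reach the current ring at once, and by step 3 no packet leaves it. At the end of a phase, all packets move at once to the entrance of the next good ring. At the end of lap $k$, the packets of lap $k-1$ leave the network, and those of lap $k$ reach the first good ring on their second pass. The claim follows by induction.

The packets of lap $k-1$ therefore have delay at least $P_k$, which tends to infinity. ∎

## VIII. Numerical Evaluation

The table evaluates the sufficient conditions of Section V for $h=11$. Entries are utilization limits, rounded to the nearest percent.

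| Classes | $\Lambda$ | $D_{\max}$, any flows (Thm. 2) | $D_{\max}$, small flows (Thm. 1) | Stability and $\bar D$, small flows (Thm. 1) |
|---|---|---|---|---|
| 1 | 1 | 8% | 10% | 20% |
| 8, equal quanta | 2.72 | 11% | 24% | 44% |
| 8, doubling quanta | 4.80 | 30% | 39% | 64% |

Applying [5] to each class on its guaranteed share gives 10% in every row. The higher limits come with larger delay bounds, since $\Gamma$ is exponential in $\Lambda$. They are guarantees over all topologies. For a given network, the method of [2] can certify higher utilization and much smaller delays. Theorems 3 and 5 require far longer paths than in this example.

## IX. Conclusion

With a free static assignment of flows to classes, $n$ DRR classes are worth $\Lambda$ classes. For small flows and $h\gg\ln(2n)$, the threshold for a topology-independent average of worst-case delays is asymptotically $1-e^{-2\Lambda/h}$. A class-by-class TFA attains it, and no other analysis or assignment can improve it asymptotically. For $h\gg n$, DRR with steeply increasing quanta has an asymptotically optimal threshold for the maximum delay among work-conserving schedulers with $n$ FIFO queues. When instantaneous service is allowed, no fixed number of such queues stabilizes all networks at any fixed positive utilization, if path lengths are unrestricted.

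We have not determined the exact constant for $u_{\max}$ with general quanta, nor the one for $u_{\rm stab}$. The stability threshold with constant-rate ports, and the gain from letting a flow change class along its path, also remain open.
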